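# A Short Proof That Amended Reasoning Patterns Are Complete in Bayesian Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Antos and Pfeffer state that, under well-distinguishing strategies, every motivated decision in a Bayesian game has one of four reasoning patterns, with or without a common prior. Read literally, the statement is false, and their own forecast game is a counterexample. We make three amendments to the definitions of the patterns, show that none can be dropped, and prove the amended theorem in three short steps. The setting is their block representation, with finite domains, perfect recall, and an explicit definition of well-distinguishing strategies under which unmotivated decisions ignore all information. The only outside result used is the soundness of d-separation. The amendments admit paths of length zero; we also prove that these are unnecessary when all blocks have the same edges.

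**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Economics, Theory

**Keywords:** reasoning patterns, Bayesian games, influence diagrams, d-separation

## 1. INTRODUCTION

An agent can have many reasons to care about a choice. The choice may change her payoff, alter somebody's incentives, disclose what she knows, or control what others see. The theory of reasoning patterns describes these four reasons by paths in a graph and asserts that there are no others. Antos and Pfeffer [3] state this completeness theorem for Bayesian games whose players may disagree about the graph itself.

Their argument is by contradiction. It finds a later decision that responds to the choice, and connects one of that decision's observations to its owner's utility. It then splits into three cases according to how the connecting path meets the original decision. Finally, it repeats the reasoning for decisions lying on these paths.

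We show that the proof can stop once the connecting path is found. That path stays open when the blocking set shrinks, provided the responding decision stays in the set, and so it already completes a pattern. We also use only edges along which there is real dependence, which makes the final repetition unnecessary.

We do not prove the statement exactly as printed, because it is false. The patterns need three amendments, and the hypotheses that [3] gives informally have to be made precise. Beliefs remain arbitrary, agents may own many decisions, and blocks may have different graphs.

Sections 2 and 3 fix the model. Section 4 proves the theorem, and then a refinement for blocks that share a graph. Section 5 gives the counterexamples, and Section 6 concludes.

### Related Work

Pfeffer and Gal [10] introduced the patterns and well-distinguishing strategies, and proved completeness for a single diagram. We could not consult their full text and rely on the account in [1]. We claim no novelty for our conventions on unmotivated decisions, versions of which we recall from [10]. The classification of a path as directed, back-door, or front-door with a collider, which our refinement uses, also comes from [10, 1].

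Blocks were introduced in [2]; see [4] for a more recent formalism. The only earlier argument we know for the theorem across blocks is that of [3]. Our first two steps make its opening moves rigorous. The second is the familiar test for requisite observations [11, 9, 8]. The averaging over types in Section 3 is Kuhn's construction [7].

## 2. DIAGRAMS AND PATHS

A multi-agent influence diagram (MAID) [6] is a finite directed acyclic graph of chance, decision and utility nodes. Chance and decision nodes have finite domains. Each chance node has a conditional probability table. Each utility node is a function of its parents and has no children. Agent $k$ receives the sum of her utility nodes $\mathbf U_k$. A **rule** for a decision $e$ is a table for $e$ given its parents $\mathbf{Pa}(e)$. We write $\mathbf{Fam}(e)=\{e\}\cup\mathbf{Pa}(e)$.

We assume **perfect recall** in the standard sense of [6]: each agent's decisions can be ordered so that $\mathbf{Fam}(e)\subseteq\mathbf{Pa}(e')$ whenever $e$ precedes $e'$.

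Paths repeat no node, and need not follow the arrows unless called directed. Every node is its own descendant. A **collider** of a path is an interior node into which both adjacent edges point. All other nodes of the path, including its ends, are non-colliders. A set $W$ **blocks** a path if some non-collider lies in $W$, or some collider has no descendant in $W$.

We use the soundness of d-separation [5]: *if $X,Y,Z$ are disjoint sets of nodes in a Bayesian network, and $Z$ blocks every path between $X$ and $Y$, then $X$ and $Y$ are independent given $Z$.* In particular, a node is independent of its non-descendants given its parents.

## 3. REPRESENTING BAYESIAN GAMES

A game is a finite or countable set of **blocks**, which serve as types [2, 3]. Each block contains a MAID. These MAIDs share their nodes, owners and domains, but their edges and parameters may differ.

Agent $k$ in block $c$ believes that each agent $j$ is, independently, in block $t$ with probability $p^c_{kj}(t)$. We set $p^c_{kk}(c)=1$. For the game to be defined, the rules she ascribes to $j$ must be executable in her MAID. Thus, if $p^c_{kj}(t)>0$, the parents in $t$ of a decision of $j$ are among its parents in $c$.

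Fix a strategy profile $\sigma$, consisting of a rule $\sigma^c_e$ for each decision $e$ and block $c$. To give meaning to observations of probability zero, mix every rule and chance table with the uniform distribution, with weight $\varepsilon\in(0,1)$. This does not change which parents a table depends on.

A **play** of $k$ in $c$ is a Bayesian network obtained from the MAID of $c$ by choosing for each agent a block that $k$ considers possible, and inserting that agent's rules for that block. The **view** of $k$ in $c$ is the mixture of her plays, weighted by her beliefs.

A view is again a Bayesian network on the graph of $c$. Indeed, if $j$ has decisions $e_1,\dots,e_m$, in order, put

$$M_s=\sum_t p^c_{kj}(t)\prod_{r\le s}\sigma^t_{e_r}\big(e_r\mid\mathbf{Pa}(e_r)\big),\qquad M_0=1.$$

Agent $j$ contributes the factor $M_m=\prod_s M_s/M_{s-1}$ to the joint distribution. The ratio $M_s/M_{s-1}$ is an average of the rules $\sigma^t_{e_s}$, with weights proportional to

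$$p^c_{kj}(t)\prod_{r<s}\sigma^t_{e_r}\big(e_r\mid\mathbf{Pa}(e_r)\big).\tag{1}$$

By perfect recall these weights are functions of $\mathbf{Pa}(e_s)$, so the ratio is a table for $e_s$.

For a decision $e$ of $k$, define, in her view in $c$,

$$\mathrm{EU}^c_e(a\mid q)=\lim_{\varepsilon\to0}\mathrm E\Big[\sum_{U\in\mathbf U_k}U\;\Big|\;e=a,\ \mathbf{Pa}(e)=q\Big].$$

The limit exists because the expectation is a bounded rational function of $\varepsilon$. If $q$ has positive probability without the perturbation, it is the ordinary expected utility of playing $a$ on seeing $q$.

## 4. REASONING PATTERNS ACROSS BLOCKS

A decision $e$ is **motivated in block $c$** if $\mathrm{EU}^c_e(a\mid q)\ne\mathrm{EU}^c_e(a'\mid q)$ for some $a,a',q$, as in [1]. It is **unmotivated** if this holds in no block. The unconditional inequality displayed in [3] implies ours, with $\sigma$ the witnessing profile, because its two sides are averages over $q$ with the same weights.

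We call $\sigma$ **well-distinguishing** (WD) if it satisfies two conditions.

- **(W1)** An unmotivated decision uses one fixed distribution, whatever its owner's observations and block.
- **(W2)** If $q,q'$ differ in one parent and $\mathrm{EU}^c_e(\cdot\mid q)=\mathrm{EU}^c_e(\cdot\mid q')$, then $\sigma^c_e(\cdot\mid q)=\sigma^c_e(\cdot\mid q')$.

Condition (W2) is the one described in [3]. Condition (W1) is not stated there, but the last step of that proof relies on the principle that a responsive decision is motivated. Section 5 shows that the theorem fails without (W1).

A path is **effective** if none of its edges points into an unmotivated decision. It is **decision-free** if none of its interior nodes is a decision.

Let $d$ be a decision of agent $i$ in block $b$. The blocking sets below have the form

$$W^x_e=\{e\}\cup\big(\mathbf{Pa}(e)-\mathbf{Desc}(x)\big),$$

where $\mathbf{Desc}(x)$ is taken in $b$, and $\mathbf{Pa}(e)$ in the block containing the path.

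1. The decision $d$ has **direct effect** if $b$ contains a directed decision-free path from $d$ to $\mathbf U_i$.

Each of the other patterns requires a decision $d'\ne d$ of an agent $j$, a block $b'$ with $p^b_{ij}(b')>0$, and

- (a) a directed decision-free path from $d$ to $d'$ in $b$;
- (b) a directed effective path from $d'$ to $\mathbf U_i$ in $b$.

They require the following further paths, all effective.

2. **Manipulation:**
   - (c) a directed path from $d$ to $\mathbf U_j$ in $b'$ that avoids $d'$.
3. **Signaling**, for some node $C$:
   - (c) a path from $C$ to $\mathbf U_j$ in $b'$ not blocked by $W^d_{d'}$;
   - (d) a directed path from $C$ to $d$ in both $b$ and $b'$;
   - (e) a path from $C$ to $\mathbf U_i$ in $b$ not blocked by $W^C_d$.
4. **Revealing-denying**, for some nodes $C,E$:
   - (c) a directed path from $E$ to $d'$ in $b'$;
   - (d) a directed path from $d$ to $E$ in $b$;
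   - (e) a directed path from $C$ to $E$ in both $b$ and $b'$;
   - (f) a path from $C$ to $\mathbf U_j$ in $b'$ not blocked by $W^d_{d'}$.

These are the definitions of [3] with three amendments.

- **(A1)** We allow $j=i$.
- **(A2)** Path 4(f) need not be directed, and paths in pattern 4 may have length zero. (The text of [3] is silent on length.)
- **(A3)** An effective path may contain an unmotivated decision, provided no edge of the path points into it.

Apart from length zero, each amendment has a counterpart in the single-diagram algorithm of [1]. A decision with at least one pattern is called **effective**.

**Theorem:** *In a game as in Sections 2 and 3, let $\sigma$ be WD. If a decision $d$ of agent $i$ is motivated in block $b$, then it is effective under the amended definitions.*

PROOF: Call an edge $x\to y$ **live** in a play or view if the table of $y$ depends on $x$ for some $\varepsilon$. Each play or view remains a Bayesian network when only its live edges are kept. By (W1), unmotivated decisions have constant tables, so every path of live edges is effective.

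*Step 1. Some play of $i$ in $b$ has a live directed path from $d$ to $\mathbf U_i$.*

Otherwise $\mathbf U_i$ and $\mathbf{Pa}(d)$ consist of non-descendants of $d$ in the live graph of every play, so

$$\Pr\big(d=a\mid\mathbf{Pa}(d)=q,\ \mathbf U_i\big)=\sigma^b_d(a\mid q).$$

The right side is the same in all plays, so the identity also holds in the view. Thus $\mathbf U_i$ is independent of $d$ given $\mathbf{Pa}(d)$, and $d$ is not motivated in $b$.

*Step 2. If a rule $\sigma^c_e$ of an agent $k$ depends on a parent $v$, then her view in $c$ has a live path $\pi$ from $v$ to $\mathbf U_k$ that is not blocked by any $W$ with $e\in W\subseteq\mathbf{Fam}(e)-\{v\}$.*

Put $Z=\mathbf{Fam}(e)-\{v\}$. By (W2), $\mathrm{EU}^c_e$ depends on $v$, so $v$ and $\mathbf U_k$ are dependent given $Z$ for some $\varepsilon$. By d-separation, some path $\pi$ from $v$ to $\mathbf U_k$ is not blocked by $Z$ in the live graph. Its non-colliders lie outside $Z$, hence outside $W$. Each of its colliders has a live directed path to $Z$, so in $c$ it has the descendant $e\in W$.

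*Step 3. Reading off the pattern.*

If the path of Step 1 is decision-free, then $d$ has direct effect. Otherwise let $d'$ be its first decision after $d$, and let $u$ be the node just before $d'$. Let $j$ own $d'$, and let $b'$ be the block of $j$ in this play. Cutting the path at $d'$ gives (a) and (b).

The edge $u\to d'$ is live in the play, so $\sigma^{b'}_{d'}$ depends on $u$. Take $C=E=u$. Then 4(c) is that edge, 4(d) is the initial segment from $d$ to $u$, and 4(e) has length zero. Since $u\in\mathbf{Desc}(d)$, Step 2 applies with $W=W^d_{d'}$ and gives 4(f). Q.E.D. $\square$

The proof shows that the amended fourth pattern is broad enough to cover every indirect effect. When blocks disagree about edges, paths of length zero cannot always be avoided (Example 1). When they agree, one further step recovers the intended four-way classification.

**Proposition:** *Under the hypotheses of the Theorem, suppose that all blocks have the same edges. Then $d$ has an amended pattern in which every path has positive length.*

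PROOF: We first extend Step 2.

*Step 4. In Step 2, let $Q$ be a directed effective path from a node $x$ to $v$. Follow $Q$ until it first meets $\pi$, and then follow $\pi$. The resulting effective path $\rho$ from $x$ to $\mathbf U_k$ avoids $e$ and is not blocked by $W^x_e$. Each of its colliders has a directed effective path to $e$.*

By (W1), $e$ is motivated in some block, so edges into $e$ are effective. Each node of $Q$ is a descendant of $x$ other than $e$, and has a directed effective path to $e$. It therefore cannot block $\rho$ in either role. The nodes after the junction keep their roles on $\pi$, so the proof of Step 2 covers them. Finally, $e\in Z$ could lie on $\pi$ only as a collider. One of its two neighbors would then be a non-collider in $\mathbf{Pa}(e)-\{v\}\subseteq Z$, which is impossible.

Now suppose that the path of Step 1 is not decision-free. Apply Step 4 to the rule $\sigma^{b'}_{d'}$ and the segment from $d$ to $u$ found in Step 3. If $\rho$ is directed, we have manipulation.

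Otherwise let $E\leftarrow C$ be the first backward edge of $\rho$. Since $C$ is a non-collider, the part of $\rho$ from $C$ onward is not blocked by $W^d_{d'}$. It has positive length, because $C$ has a child and so is not a utility node. If $E\ne d$, then $E$ is a collider other than $d'$, and we have revealing-denying. If $E=d$, we have paths (c) and (d) of signaling, and only 3(e) remains.

The edge $C\to d$ lies on $\pi$, so the table of $d$ in the view of $j$ depends on $C$. If some rule of $d$ depends on $C$, Step 2 gives 3(e). This always happens when there is only one block.

If no rule of $d$ depends on $C$, then the normalized weights (1) do. The factors of unmotivated decisions cancel from these by (W1). Hence $C\in\mathbf{Fam}(e)$ for an earlier decision $e$ of $i$ that is motivated in some block. Take the path that Step 1 gives for $e$, preceded by $C\to e$ if $C\ne e$. If this directed effective path avoids $d$, it is 3(e). Otherwise it enters $d$ from a parent on which a rule of $d$ depends, and Step 4 with $x=C$ gives 3(e). Q.E.D. $\square$

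The Proposition covers common-prior games written as a single MAID, as in [3]. It also applies when decisions have the same parents in all blocks and the union of the graphs is acyclic. In that case, add the missing edges to each block and let the tables ignore them. No probability changes, and we obtain a pattern with paths of positive length in the union graph.

## 5. USING EXAMPLES TO TEST THE DEFINITIONS

In each example, $d$ is a parentless binary decision played uniformly. It is motivated in both the conditional and the unconditional sense, and it has no direct effect.

**Example 1: both parts of (A2) are needed.** This is the forecast game of [3], with Alice certain that Bob is deceived. The weather $X$ is rain with probability $0.2$. Bob sees only a forecast $F$ and decides at $d'$ whether to take an umbrella. He receives 1 if his choice suits the weather, and Alice receives 1 if he gets wet. Both utility nodes have parents $X$ and $d'$.

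In $b$ the forecast copies Alice's decision $d$. In $b'$ it copies $X$, and $d$ is isolated. Alice in $b$ is sure that Bob is in $b'$; in all other cases an agent believes that the other shares her block. Bob follows the forecast in $b'$ and never takes an umbrella in $b$. This profile is WD, and Alice's two actions in $b$ are worth $0.2$ and $0$.

Manipulation and signaling fail because $d$ is isolated in $b'$. In pattern 4, paths (c) and (d) force $E\in\{F,d'\}$. Path (e) then forces $C\in\{F,d'\}$, and (f) excludes $d'$. Hence $C=F$, so (c) or (e) has length zero. Also, (f) cannot be directed, since every directed path out of $F$ is blocked at $d'$.

**Example 2: (A1), (A3) and perfect recall are needed.** Let $X$ be a fair bit. A signal $S$ equals $X$ if $d=1$, and is an independent fair bit otherwise. The decision $d'$ observes $d$ and $S$. It copies $S$ if $d=1$ and plays 0 otherwise. The owners of $d$ and $d'$ receive 1 if $d'=X$. The profile is WD, and the actions at $d$ are worth $1$ and $1/2$.

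(i) Let one agent own both decisions. Then no pattern has $j\ne i$, so (A1) is needed.

(ii) Let the owners differ, and let $X$ be the decision of a third agent who has constant utility and tosses a coin. Patterns 2–4 each need a path that enters $\mathbf U_j$ from a parent other than $d'$. That path contains the unmotivated decision $X$, so (A3) is needed.

(iii) The wording of perfect recall in [3] constrains two decisions only when one descends from the other. This is too weak. Modify (ii) by giving the third agent two parentless decisions $X,X'$ and utility $X+X'$, and let $S$ read $X'$ in place of $X$. Take two copies of the block, which the other agents consider equally likely for her. She plays $(0,0)$ in one and $(1,1)$ in the other.

The profile is still WD, and the values at $d$ are unchanged. But now all neighbors of $X$ are utility nodes. An unblocked path containing $X$ must therefore start at $X$ or at a utility node. None of these has a directed path to $d$ or $d'$, so there is no pattern.

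**Example 3: (W1) is needed.** Three agents own the binary decisions of a chain $d\to e\to e'$, and their utilities are $e'$, $d$ and $e$, respectively. Let $e$ and $e'$ copy their parents. This satisfies (W2), since each observation changes the observer's expected utility. Yet $e'$ is unmotivated, so path (b) does not exist.

The reference to blocks in (W1) is needed as well. In Example 2(iii), restore perfect recall by adding $X'\to X$, and make the third agent's utility constant. The only failure of WD is now that her play varies with her block. The new edge points into an unmotivated decision, so there is still no pattern.

## 6. CONCLUSION & FUTURE WORK

For finite-domain block games with perfect recall, and profiles satisfying (W1) and (W2), completeness of the amended patterns follows from two facts. A decision that matters has a live directed path to its owner's utility. An observation that is used has an open live path to the observer's utility. When blocks share a graph, joining these paths and finding the first backward edge separates manipulation, signaling and revealing-denying.

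When the graphs differ, the fourth pattern also absorbs forgery, in which one agent controls evidence that another takes to be natural. It would be useful to define forgery as a pattern of its own, and to determine which patterns across blocks can be realized by a motivated decision.
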